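# How SGD Overwrites an Associative Memory: Exact Learning Curves at Large Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

When a model sees more facts than it can store, its optimizer decides which ones survive. We determine this choice exactly for a linear associative memory trained by stochastic gradient descent (SGD) on the cross-entropy loss. The limit is that of large embedding dimension followed by a large number $M$ of outputs, with step sizes large enough to learn a fact in one exposure. In this limit SGD is a cache. Each token carries a scalar trace, which jumps when the token is seen while the trace is below a common threshold, and which otherwise decays at a common rate. Two scalar equations give the threshold, the rate and the error of the last iterate, for any schedule. They exhibit a freezing transition, beyond which the trained matrix is no longer a weighted sum of the training associations. On a stream of new facts, the best constant step size is $e\log M$, and it uses a fraction $1/e$ of the capacity. An explicit load-dependent schedule recalls asymptotically every fact seen until the memory is 95.7% full.

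## 1 Introduction

Language models acquire facts from repeated exposures and lose them between exposures (Chang et al., 2024). Their scaling laws therefore depend on what training keeps, and not only on what the weights could hold.

Cabannes, Dohmatob and Bietti (2024) isolated this question in a linear associative memory with random embeddings. They proved scaling laws for sums of outer products with prescribed weights. For SGD they proposed an approximate recursion for these weights, which ignores interference and breaks down when tokens outnumber dimensions. Their simulations in that regime show that large steps store quickly but overwrite earlier memories, and that decreasing schedules help. They close by asking for learning rates adapted to the remaining capacity.

This paper solves the dynamics in that regime. The contributions are the following.

- We derive closed equations for the logits of individual tokens, and for the error, along the SGD trajectory (Theorem 1). They cover repeated data, any fixed level of overload and any schedule.
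- We characterize exactly when SGD produces an outer-product memory (Theorem 2).
- We deduce the capacity reached by SGD, a joint scaling law in model size and data, the best constant step size on a stream of new facts, and a load-dependent schedule with Bayes-optimal error (Propositions 1–3).

**Related work.** Nichani et al. (2025) found the capacity of linear associative memories up to logarithms. With one output per fact, the sharp threshold of one fact per $2\log M$ parameters is due to Barnfield et al. (2026) and Giorlandino et al. (2026). Lee et al. (2026) found the best possible recall above it. These results concern optimal or hand-built matrices.

Analyses of training have used orthogonal embeddings or very few tokens (Cabannes, Şimşek and Bietti, 2024; Li et al., 2026). With random embeddings, Kim et al. (2026) treat one step up to logarithms, and several steps under a thresholded approximation of the gradient.

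The closest rigorous work is dynamical mean-field theory (Celentano et al., 2021; Gerbelot et al., 2024; Fan and Wang, 2026). For a fixed number of outputs, it describes SGD implicitly through two-time correlation and response kernels. We start from the discrete-time theorem of Gerbelot et al., and discretize time in the manner of Celentano et al. and of Fan and Wang. Our contribution is to solve these equations as the number of outputs grows.

The competition among wrong outputs is a random energy model (Derrida, 1981), as it is in dense associative memories (Lucibello and Mézard, 2024). Exponentially fading traces are imposed by design in palimpsest memories (Mézard et al., 1986), and are postulated as a model of training by Gao et al. (2026). Here they are derived from SGD without weight decay. The way tokens decouple given a common threshold recalls the cache approximation of Che et al. (2002).

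## 2 Model for Training under Overload

**The data.** Tokens are positive integers. Their labels $f_*(x)$ are independent and uniform in $[M]$. The samples $x_0,x_1,\dots$ are independent with law $p$. For an embedding dimension $d$, set
$$L=\log M,\qquad K=\frac{(M-1)d}{2L}.$$
The number $K$ will turn out to be the capacity. Time is measured by $\tau=t/K$, so token $x$ is seen at rate $Kp(x)$. The law $p$ may depend on $M$ and $d$. We assume that for each $M$, as $d\to\infty$,
$$K\max_x p(x)\le \bar r,\qquad \text{the law of }Kp(X),\ X\sim p,\text{ converges weakly to }\mu, \tag{1}$$
where $\bar r$ and $\mu$ do not depend on $M$. Three examples are:

- the uniform law on $\ell K$ tokens, for which $\mu=\delta_{1/\ell}$;
- a stream of new facts, for which $\mu=\delta_0$;
- the Zipf–Mandelbrot law $p(x)\propto(x+\kappa K)^{-\alpha}$, with $\alpha>1$ and any $\kappa>0$.

**The model, and the algorithm.** The embeddings $e_x\sim\mathcal N(0,I_d/d)$ and $u_z\sim\mathrm{Unif}(\mathcal S^{d-1})$ are independent of each other and of the data. A matrix $W\in\mathbb R^{d\times d}$ predicts $\arg\max_z u_z^\top We_x$, and $\mathcal E(W)$ is its probability of error under $p$. An *outer-product memory* is a matrix
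$$W_q=\sum_x q(x)\,u_{f_*(x)}e_x^\top.$$
Let $p_W(z|x)\propto\exp(u_z^\top We_x)$. SGD on the cross-entropy loss with batch size $B$ starts at $W_0=0$ and runs
$$W_{t+1}=W_t+\gamma_t\Big(u_{f_*(x_t)}-\sum_z p_{W_{B\lfloor t/B\rfloor}}(z|x_t)\,u_z\Big)e_{x_t}^\top,\qquad \gamma_t=L\,\eta(t/K). \tag{2}$$
We allow any $B=o(d)$, including $B=1$. On bounded intervals, the schedule $\eta$ is piecewise Lipschitz and bounded away from zero. The scale $\gamma\asymp\log M$ is the one at which a single update can give most of the softmax mass to the correct label.

**In which limit do we work?** We let $d\to\infty$ with $M$ fixed, and then let $M\to\infty$. We write $A\approx A'$ if
$$\lim_{M\to\infty}\limsup_{d\to\infty}\Pr(|A-A'|>\epsilon)=0\qquad\text{for every }\epsilon>0.$$
In this regime there are about $M/(2\log M)$ stored facts per embedding dimension at capacity.

## 3 Learning curves with random embeddings

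| Data | Step size $\gamma/\log M$ | Outcome |
|---|---|---|
| Uniform on $\ell K$ tokens | any constant | time-averaged error vanishes if $\ell<1$, and does not if $\ell>1$ |
| Zipf–Mandelbrot | any constant $\ge1$ | exponents $1-\alpha$ in capacity and $-1+1/\alpha$ in data |
| New facts only | $e$ (the best constant) | the last $K/e$ facts are recalled |
| Any law satisfying (1) | $8/(1+4\cdot\text{load})$ | Bayes-optimal error up to load $0.957$ |

*Table 1: Consequences of Theorem 1. The load is the number of distinct tokens seen, divided by $K$.*

**Why does SGD forget?** This paragraph gives only the intuition. Measure logits in units of $L$, and suppose that the wrong logits of a token are independent Gaussians with maximum $\theta$. Define
$$F(\theta)=\begin{cases}1+\theta^2/4,&\theta\le2,\\ \theta,&\theta\ge2,\end{cases}\qquad\qquad \psi(\theta)=\frac{F'(\theta)}{\theta}=\min\Big(\frac12,\frac1\theta\Big).$$
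The log-partition function of the wrong logits is then $F(\theta)\ge\theta$. A token is recalled when its correct logit exceeds $\theta$, and it triggers an update when that logit is below $F(\theta)$.

Each update also subtracts the wrong labels that $W$ currently favors. On average this subtracts a multiple of $W$ itself, so every write shrinks all earlier memories by the same factor. When $\theta>2$, the softmax concentrates on a few wrong labels. Their squared weights sum on average to $1-2\psi(\theta)$, and the corrections made to them take up storage.

### 3.1 Exact error characterization

Given continuous functions $\Lambda,\theta$ and a set $\mathcal T$ of visit times, define the *trace* recursively by
$$q_\tau=\sum_{\sigma\in\mathcal T,\ \sigma<\tau}\eta(\sigma)\,e^{-(\Lambda_\tau-\Lambda_\sigma)}\,I_\sigma,\qquad I_\sigma=\mathbf 1\{q_\sigma<F(\theta_\sigma)\}. \tag{3}$$
Under $\mathbb P$, draw $r\sim\mu$ and let $\mathcal T$ be a Poisson process of rate $r$. This is the history of a test token.

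**Definition 1 (Cache equations).** A solution of the cache equations is a locally Lipschitz pair $(\Lambda,\theta^2)$, started at $(0,0)$, such that for almost every $\tau$,
$$\dot\Lambda=\eta\,\psi(\theta)\,\mathbb E[I_\tau],\qquad \frac{d\theta^2}{d\tau}=-2\dot\Lambda\,\theta^2+2\eta\,\mathbb E\Big[I_\tau\big(q_\tau+\eta(1-\psi(\theta))\big)\Big]. \tag{4}$$

**Theorem 1 (SGD is a cache).** The cache equations have a unique solution. Fix $0<\tau\le\tau_*$. Let $W=W_{\lfloor\tau K\rfloor}$, and let $\mathcal X$ be the set of tokens sampled before time $\tau_*$. Let $q(x)$ be the trace (3) at time $\tau$ for the actual visit times $\mathcal T_x=\{t/K:x_t=x\}$. Then
$$\frac1K\sum_{x\in\mathcal X}\bigg[\Big(\frac{u_{f_*(x)}^\top We_x}{L}-q(x)\Big)^2+\Big(\max_{z\ne f_*(x)}\frac{u_z^\top We_x}{L}-\theta_\tau\Big)^2\bigg]\approx0. \tag{5}$$
If $\mathbb P(q_\tau=\theta_\tau)=0$, which excludes at most countably many $\tau$, then
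$$\mathcal E(W)\approx\mathcal E_\tau:=\mathbb P(q_\tau<\theta_\tau). \tag{6}$$

The traces do not involve the embeddings. Thus, up to a vanishing fraction, the set of facts that SGD remembers can be read from the order of the data alone. The limit is the same for all batch sizes $B=o(d)$ at a given step size per sample.

The main difficulty is that a returning token is correlated with the weights. The standard stability bounds deteriorate as $M$ grows, because the step size diverges. We use instead an entropy inequality: favoring the largest wrong logits uses up all the freedom that $M$ labels offer, so the update cannot correlate with any other direction. The noise written between two visits of a token makes this argument stable over time.

### 3.2 Freezing

**Theorem 2 (Validity of outer-product memories).** In the setting of Theorem 1, $\|W\|_F^2/(KL^2)\approx\theta_\tau^2$, and
$$\frac{\|W-LW_q\|_F^2}{KL^2}\approx\min_{q':\mathcal X\to\mathbb R}\frac{\|W-W_{q'}\|_F^2}{KL^2}\approx\zeta_\tau,$$
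where
$$\zeta_\tau=\int_0^\tau e^{-2(\Lambda_\tau-\Lambda_\sigma)}\,\eta(\sigma)^2\Big(1-\frac2{\theta_\sigma}\Big)_+\mathbb E[I_\sigma]\,d\sigma .$$
In particular, $\zeta_\tau=0$ if and only if $\theta\le2$ on $[0,\tau]$.

We call the memory *frozen* when $\theta>2$. Until it freezes, SGD produces an outer-product memory, and (3) gives its weights. Afterwards, a positive fraction of the squared norm of $W$ lies outside the span of the training associations.

## 4 Step sizes and schedules

The following statements concern the solution of (4), and transfer to SGD through Theorem 1. A token is *recalled* if $q_\tau>\theta_\tau$ and *lost* if $q_\tau<\theta_\tau$.

**Capacity and scaling law.** Overwriting does not prevent SGD from filling the memory when the facts fit.

**Proposition 1.**

(a) Under any schedule, at most $K$ tokens are recalled at any time.

(b) Let $\eta$ be constant, and let $\mathcal R$ be a set of rates with $\ell=\int_{\mathcal R}\mu(dr)/r<1$. This set accounts for $\ell K$ tokens. Then
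$$\frac1\tau\int_0^\tau\mathcal E_\sigma\,d\sigma\le\frac{2(1+1/\eta)\,\ell}{(1-\sqrt\ell)^2\,\tau}+\frac{2\mu(\mathcal R^c)}{1-\sqrt\ell}.$$

(c) Take the Zipf–Mandelbrot law with offset $x_\circ=\kappa K\le K$, a constant $\eta\ge1$, and $T=\tau K\ge x_\circ$ samples. With constants depending only on $\alpha$,
$$\frac1\tau\int_0^\tau\mathcal E_\sigma\,d\sigma\asymp(K/x_\circ)^{1-\alpha}+(T/x_\circ)^{-1+1/\alpha}.$$

The exponents in (c) are those that Cabannes, Dohmatob and Bietti (2024) obtained by counting tokens and keeping the most frequent ones. SGD reaches them without keeping counts.

**Step size effect.** A step that is too small writes traces below the interference level. A step that is too large erases them quickly. On a stream of new facts this trade-off has a closed form.

**Proposition 2.** Let $\mu=\delta_0$ and let $\eta$ be constant. The recalled facts are the $\ell_\tau K$ most recent ones, where
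$$\lim_{\tau\to\infty}\ell_\tau=\begin{cases}0,&\eta\le1,\\ (\log\eta)/\eta,&1\le\eta\le4,\\ s\log(1/s),\quad s=\tfrac12\big(1+\sqrt{1-4/\eta}\big),&\eta\ge4.\end{cases}$$
The maximum is $1/e$, attained at $\eta=e$. The memory freezes if and only if $\eta>4$.

**Adapting to the free capacity.** The load at time $\tau$ is
$$n_\tau=\int\frac{1-e^{-r\tau}}r\,\mu(dr).$$
Its derivative $\dot n_\tau$ is the probability that a test token has never been seen. The labels of unseen tokens cannot be predicted, so $\dot n_\tau$ is the Bayes-optimal error as $M\to\infty$. It is the learning curve of an infinite memory (Hutter, 2021).

**Proposition 3.** For any $\mu$, take
$$\eta(\tau)=\frac8{1+4n_\tau}.$$
As long as $n_\tau\le\frac14+\frac1{\sqrt2}=0.957\ldots$, every token seen is recalled, and $\mathcal E_\tau=\dot n_\tau$.

In contrast, a constant $\eta\ge1$ has lost a positive fraction of the seen tokens once $n_\tau>\log2$. A constant $\eta<1$ has done so once $n_\tau+3n^{(2)}_\tau>1$, where $n^{(2)}_\tau K$ is the number of tokens seen at least twice.

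This schedule makes each new trace equal to the current value of the old ones, and it touches the freezing point without crossing it. It may be run with the observed number of distinct tokens in place of $Kn_\tau$, so it needs no knowledge of $p$.

## 5 Conclusion

Large-step SGD on an overloaded associative memory reduces to a threshold rule with exponential forgetting, governed by two scalars. This gives exact learning curves, delimits the outer-product description of trained weights, and yields explicit step sizes.

The results have three restrictions. The limit in $d$ is taken before the limit in $M$, so vocabularies larger than the dimension are not covered. The horizon is an arbitrary but fixed multiple of $K$. Finally, (1) allows Zipf laws with an arbitrarily small relative offset $\kappa$, but not $\kappa=0$. Removing these restrictions, and finding the analogue of (4) for Adam, remain open.

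## A Proofs

Fix the horizon $\tau_*$ and restrict visit sets to $[0,\tau_*)$. Constants $c,C>0$ may depend on $\tau_*,\bar r,\eta$, but not on $M$. Constants $C_M$ may also depend on $M$. We write $|\cdot|$ for Euclidean norms and for cardinalities. We will use the elementary relations
$$F=\frac1{2\psi}+\frac{\psi\theta^2}2,\qquad\frac{dF}{d(\theta^2)}=\frac\psi2,\qquad 0\le F-\psi\theta^2\le1,\qquad\psi\theta\le1. \tag{7}$$

### A.1 The law of the visits

The measure $\mathbb P$ weights tokens by their frequency. To count tokens in units of $K$, define the finite measure
$$\nu=\mu(dr)\,r^{i-1}e^{-r\tau_*}\,d\sigma_1\cdots d\sigma_i\qquad\text{on }\mathcal T=\{\sigma_1<\dots<\sigma_i\},\quad i\ge1,$$
with $0^0=1$. On $\{\mathcal T\neq\emptyset\}$ we have $\mathbb P=r\nu\le\bar r\nu$. All moments of $|\mathcal T|$ under $\nu$ are finite. If $\varphi_\sigma$ depends on $\mathcal T$ only through the visits before $\sigma$, integrating out the later visits gives
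$$\int\mathbf 1\{\mathcal T\cap[\sigma,\sigma+\delta)\ne\emptyset\}\,\varphi_\sigma\,d\nu=\mathbb E\Big[\frac{1-e^{-r\delta}}r\varphi_\sigma\Big]=\delta\,\mathbb E\varphi_\sigma+O(\delta^2\,\mathbb E|\varphi_\sigma|), \tag{8}$$
$$\int\sum_{\sigma\in\mathcal T}\varphi_\sigma\,d\nu=\int_0^{\tau_*}\mathbb E\varphi_\sigma\,d\sigma. \tag{9}$$

**Lemma 1.** Let $\varphi(\mathcal T)$ be Lebesgue-almost everywhere continuous in the visit times, with $|\varphi|\le C(1+|\mathcal T|^2)$. As $d\to\infty$, in probability,
$$\frac1K\sum_{x\in\mathcal X}\varphi(\mathcal T_x)\to\int\varphi\,d\nu,\qquad\sum_xp(x)\varphi(\mathcal T_x)\to\mathbb E\varphi.$$

*Proof.* Among the $\lceil\tau_*K\rceil$ samples, token $x$ occupies exactly a given set of $i$ positions with probability $p(x)^i(1-p(x))^{\lceil\tau_*K\rceil-i}$. By (1), for each $i$ the expectations are Riemann sums converging to the stated limits. The terms with $i$ visits contribute at most $C^i/i!$ in expected absolute value, so we may assume that $\varphi$ is bounded. Changing one sample then changes each sum by $O(1/K)$. By the Efron–Stein inequality, the variances are $O(1/K)$. ∎

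### A.2 Uniqueness for the cache equations

Let $(\Lambda,\theta^2)$ be a Lipschitz pair started at $(0,0)$ with
$$\dot\Lambda\ge0,\qquad\frac{d\theta^2}{d\tau}\ge-2\dot\Lambda\theta^2+c. \tag{10}$$
Every solution of (4) has this property, since $2(1-\psi)\ge1$ and $\mathbb EI_\tau\ge e^{-\bar r\tau_*}$. By (10) and (7),
$$\frac d{d\tau}\big(e^{2\Lambda}\theta^2\big)\ge c,\qquad\frac d{d\tau}\big(e^\Lambda F(\theta)\big)\ge e^\Lambda\Big(\dot\Lambda(F-\psi\theta^2)+\frac{c\psi}2\Big)\ge c'. \tag{11}$$

On the other hand, $e^{\Lambda}q$ is constant between visits. So each of the ties $q=\theta$ and $q=F(\theta)$ occurs at most once between consecutive visits. This has two consequences.

- Under $\nu$ or $\mathbb P$, a tie at time $\tau$ has positive measure for at most countably many $\tau$.
- For almost every $\mathcal T$, no visit falls on a tie or on a discontinuity of $\eta$. Hence $q_\tau$ is almost everywhere continuous in $\mathcal T$. Also $0\le q_\tau\le C|\mathcal T|$.

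**Lemma 2.** The cache equations have at most one solution on $[0,\tau_*]$.

*Proof.* Run two solutions with the same $\mathcal T$, marking the second with a prime. Set
$$\Delta(\tau)=\sup_{[0,\tau]}\big(|\Lambda-\Lambda'|+|\theta^2-\theta'^2|\big).$$
Let $\sigma$ be the first visit at which $I\ne I'$, and let $J(\tau)=\mathbb E\int_0^{\tau\wedge\sigma}\mathbf 1\{I_s\ne I'_s\}\,ds$. Since visits arrive at rate at most $\bar r$, we have $\mathbb P(\sigma\le\tau)\le\bar rJ(\tau)$.

For $s\le\sigma$, we have $|q_s-q'_s|\le C|\mathcal T|\Delta(s)$. The integrands in (4) are bounded, and $F,\psi$ are Lipschitz in $\theta^2$. Therefore
$$\Delta(\tau)\le C\int_0^\tau\Delta+CJ(\tau).$$

Consider an interval between consecutive visits, before $\sigma$. By (11), the gaps $e^\Lambda(F(\theta)-q)$ of both solutions increase at rate at least $c'$. At time $s$ they differ by at most $C(1+|\mathcal T|)\Delta(s)$. Hence $\{I\ne I'\}$ is a subinterval, and if it starts at $\beta$, its length is at most $C(1+|\mathcal T|)\Delta(\beta)$. It follows that
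$$J(\tau)\le C\int_{[0,\tau)}\Delta\,d\varrho,\qquad\text{where }\varrho=\mathbb E\Big[(1+|\mathcal T|)\sum_\beta\delta_\beta\Big]\text{ is a finite measure.}$$

If $\Delta(\tau_0)=0$, we obtain $\Delta(\tau)\le C\Delta(\tau)\,[\tau-\tau_0+\varrho((\tau_0,\tau))]$ for $\tau>\tau_0$. The bracket vanishes as $\tau\downarrow\tau_0$, so $\Delta$ is zero slightly beyond $\tau_0$. By continuity it is zero everywhere. ∎

### A.3 From SGD to a single token

Let $U\in\mathbb R^{M\times d}$ have rows $u_z^\top$, and set $V_t=UW_t/L$. Let $\mathbf 1_y$ denote a basis vector of $\mathbb R^M$, and put $\beta_x(V)=\mathbf 1_{f_*(x)}-\mathrm{softmax}(LVe_x)$. Then (2) gives
$$V_{t+1}=V_t+\eta(t/K)\,UU^\top\beta_{x_t}(V_{B\lfloor t/B\rfloor})\,e_{x_t}^\top.$$
Divide $[0,\tau_*)$ into blocks $[k\delta,(k+1)\delta)$, with $\tau_*/\delta$ an integer. Let $\eta_k=\eta(k\delta)$, and let $\omega_k(x)\in\{0,1\}$ indicate whether $x$ is visited in block $k$. Define
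$$\hat V_0=0,\qquad\hat V_{k+1}=\hat V_k+\eta_k\sum_{x\in\mathcal X}\omega_k(x)\beta_x(\hat V_k)e_x^\top. \tag{12}$$

**Lemma 3.** One can choose $\delta=\delta_M\to0$ so that, for each $\tau\le\tau_*$, the difference $Y=V_{\lfloor\tau K\rfloor}-\hat V_{\lfloor\tau/\delta\rfloor}$ satisfies
$$\|Y\|_F^2/K\approx0,\qquad\sum_{x\in\mathcal X}|Ye_x|^2/K\approx0.$$

*Proof.* Let $\Sigma=\sum_xp(x)(1+|e_x|^2)e_xe_x^\top$. For a unit vector $v$, the variable $d\sum_xp(x)(v^\top e_x)^2$ is a weighted chi-square with mean one and weights at most $\bar r/K$. It exceeds $s$ with probability at most $e^{-K(s-2)/(4\bar r)}$. The tokens with $|e_x|>2$ contribute to $\Sigma$ a matrix whose expected trace is exponentially small. A net argument therefore gives $\|\Sigma\|_{\rm op}\le C_M/K$ with probability tending to one. Also $\|UU^\top-I\|_{\rm op}^2\le\delta$ with probability tending to one.

Fix such embeddings and the labels, and let $\mathbf E$ average over the samples. Suppose that the functions $\phi_t$, from tokens to $\mathbb R^M$, are determined by the samples before $t$. For any interval of times within the horizon,
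$$\mathbf E\Big\|\sum_t\phi_t(x_t)e_{x_t}^\top\Big\|_F^2\le C_M\sum_t\mathbf E\sum_xp(x)(1+|e_x|^2)|\phi_t(x)|^2. \tag{13}$$
For the martingale part of the sum, this follows from orthogonality of increments. For the conditional means, use $\|\sum_xp(x)\phi(x)e_x^\top\|_F^2\le\|\Sigma\|_{\rm op}\sum_xp(x)|\phi(x)|^2$, and then Cauchy–Schwarz over the $O(K)$ times.

Let $V'_t$ perform (12) one sample at a time, skipping tokens already seen in the current block. Since $|\beta_x|\le\sqrt2$, (13) shows that increments of $V$ and $V'$ over $O(\delta K)$ steps have mean square at most $C_M\delta K$.

Now apply (13) to $V_t-V'_t$. For large $d$, each of the following contributes at most $C_M\delta K$ in total:

- replacing $UU^\top$ by $I$, and $\eta(t/K)$ by $\eta_k$;
- the skipped samples, because the tokens already seen in a block have expected total weight $\sum p(x)(1+|e_x|^2)\le C_M\delta$;
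- evaluating the gradients at the start of a batch or block, by the increment bound and $|\beta_x(V)-\beta_x(V')|\le L|(V-V')e_x|$.

The same Lipschitz bound handles the remaining term, and gives
$$\mathbf E\|V_t-V'_t\|_F^2\le C_M\delta K+\frac{C_M}K\sum_{s<t}\mathbf E\|V_s-V'_s\|_F^2.$$
By Grönwall's inequality and the increment bound, $\mathbf E\|Y\|_F^2\le C_M\delta K$, with $C_M$ independent of $\delta$. The Gaussian matrix $(e_x)_{x\in\mathcal X}$ has operator norm at most $C_M$ with probability tending to one. It remains to take $\delta_M$ small enough. ∎

The same proof applies to bounded step sizes that are determined by earlier samples and converge uniformly in probability to $L\eta(t/K)$. This justifies using the observed load in Proposition 3.

We apply to (12) the following special case of Gerbelot et al. (2024, Theorem 3.2).

**State evolution.** *Fix $M$ and the number of iterations. Let $e_i\sim\mathcal N(0,I_d/d)$ be independent. Give them deterministic types $o_i$ in a finite set, such that $d^{-1}\sum_i\delta_{o_i}$ converges to a finite nonzero measure $\varpi$. Let $\phi_k(\cdot;o):\mathbb R^M\to\mathbb R^M$ be smooth and Lipschitz, and let $\hat V_0=0$ and $\hat V_{k+1}=\hat V_k+\sum_i\phi_k(\hat V_ke_i;o_i)e_i^\top$. Starting from $w_0=0$, define recursively in $\mathbb R^M$*
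$$h_k=g_k+\sum_{j<k}\mathsf R_{kj}b_j,\qquad b_k=\phi_k(h_k;o),\qquad w_{k+1}=w_k+v_k+\sum_{j\le k}\Gamma_{kj}w_j.$$
*Here $(g_k)$ and $(v_k)$ are centered Gaussian processes independent of $o$, and*
$$\mathbb Eg_kg_l^\top=\mathbb Ew_kw_l^\top,\quad\mathbb Ev_kv_l^\top=\int\mathbb Eb_kb_l^\top\,d\varpi,\quad\mathsf R_{kj}=\frac{\partial w_k}{\partial v_j},\quad\Gamma_{kj}=\int\mathbb E\frac{\partial b_k}{\partial g_j}\,d\varpi.$$
*Then, in probability, $\|\hat V_k\|_F^2/d\to\mathbb E|w_k|^2$, and $d^{-1}\sum_i\varphi(\hat V_ke_i;o_i)\to\int\mathbb E\varphi(h_k;o)\,d\varpi$ for every $\varphi$ that is pseudo-Lipschitz of order two.*

Condition on the data. The type of a token consists of its label $y$ and its indicators $(\omega_k)$. Extend $\nu$ and $\mathbb P$ by an independent uniform label $y$ and by the Gaussian variables. By Lemma 1 and the independence of the labels, $\varpi$ is the distribution of types under $\frac{M-1}{2L}\nu$. From now on, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the Hilbert space $L^2(\nu;\mathbb R^M)$.

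We next eliminate the kernels. The recursion is invariant under permutations of the labels, so all its matrices act as scalars on the subspace of vectors with zero sum. That subspace contains $b_k,v_k,w_k,g_k$. Let $\Pi$ be the projection onto it, and set
$$S_k=\sum_{j<k}\mathsf R_{kj}b_j,\qquad D_k=\sum_{j\le k}\Gamma_{kj}S_j,\qquad\theta_k=\|S_k\|,\qquad\mathcal H_k=\mathrm{span}(S_0,\dots,S_k).$$
Taking traces gives $\mathbb Ev_kv_l^\top=\langle b_k,b_l\rangle\Pi/(2L)$. Since $w_k=\sum_j\mathsf R_{kj}v_j$, it follows that
$$\mathbb Eg_kg_l^\top=\langle S_k,S_l\rangle\Pi/(2L),\qquad\|\hat V_k\|_F^2/K\to\theta_k^2.$$
The linear recursion for $w_k$ gives $S_{k+1}=S_k+b_k+D_k$. Gaussian integration by parts gives $\int\mathbb Eb_kg_l^\top\,d\varpi=\sum_j\Gamma_{kj}\mathbb Eg_jg_l^\top$, and its trace reads $\langle b_k,g_l\rangle=\langle D_k,S_l\rangle$.

Finally, add to $(g_k)$ an independent Gaussian process proportional to the all-ones vector, so that its $M$ coordinates become independent. This leaves the softmax unchanged, and shifts each logit by a variable of variance $\theta_k^2/(2LM)$. We obtain a linear Gaussian map $Q\mapsto G[Q]\in\mathbb R^M$ on the span of the $S_k$. It is independent of $(\mathcal T,y)$, and its coordinates are independent with covariance $\langle Q,Q'\rangle/(2L)$. The recursion becomes
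$$\begin{gathered}h_k=G[S_k]+S_k,\qquad b_k=\eta_k\omega_ka_k(\mathbf 1_y-\rho_k),\qquad S_{k+1}=S_k+b_k+D_k,\\ D_k\in\mathcal H_k,\qquad\langle D_k,Q\rangle=\langle b_k,G[Q]\rangle\quad\text{for all }Q\in\mathcal H_k.\end{gathered} \tag{14}$$
Here $\rho_k$ is the softmax restricted to the wrong labels, and $a_k$ is their total probability:
$$\Phi_k=\frac1L\log\sum_{z\ne y}e^{Lh_{k,z}},\qquad\rho_{k,z}=\mathbf 1\{z\ne y\}\,e^{L(h_{k,z}-\Phi_k)},\qquad a_k=\frac1{1+e^{L(h_{k,y}-\Phi_k)}}.$$

Note that $S_k$ plays two roles. Inside $G[\cdot]$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, it is a fixed element of the Hilbert space. Elsewhere it is the random vector in $\mathbb R^M$ attached to a token.

Below, $o(1)$ refers to $M\to\infty$ and is uniform in $k$.

**Lemma 4.** We have $\|D_k\|\le C\delta$, $\theta_k\le C$, $\mathbb E|S_k|^2\le C$ and $\mathbb Ea_k^2\ge c$. Moreover, for $j<k$,
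$$\mathrm{dist}(S_k,\mathcal H_j)^2\ge c\,(k-j)\delta. \tag{15}$$

*Proof.* By (8), $|\langle b_k,G[Q]\rangle|\le C\delta\,\mathbb E\max_z|G[Q]_z|\le C\delta\|Q\|$, which bounds $D_k$. Together with $|\sum_ib_i|\le C|\mathcal T|$, this bounds $\theta_k$. Since $S_k=0$ on tokens with no visit before block $k$, we get $\mathbb E|S_k|^2\le\bar r\theta_k^2$.

On such tokens $h_k$ is independent of $y$, so $a_k$ has mean $1-1/M$. They have $\mathbb P$-probability at least $e^{-\bar r\tau_*}$, which gives $\mathbb Ea_k^2\ge c$.

For (15), restrict to tokens first visited in a block $i\in[j,k)$. Every element of $\mathcal H_j$ vanishes on them. For each $i$ they have $\nu$-measure at least $\delta e^{-\bar r\tau_*}$, and on them the $y$-coordinate of $b_j+\dots+b_{k-1}$ is at least $\eta_ia_i$. With $v=(k-j)\delta$, the distance is therefore at least $c\sqrt v-Cv$. This proves (15) for small $v$. The general case follows because $\mathcal H_j$ increases with $j$ and $v\le\tau_*$. ∎

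### A.4 The wrong labels

Set $\varepsilon=L^{-1/4}$. The next lemma is a form of Derrida's computation that tolerates a perturbation depending arbitrarily on the energies.

**Lemma 5.** Let $S$ be a vector of norm $\theta\le C$ in a Euclidean space of dimension at most three. Let $\xi_z$ be $M-1$ independent $\mathcal N(0,I/(2L))$ vectors in that space. For $s\in\mathbb R^{M-1}$, put
$$h_z=\langle\xi_z,S\rangle+s_z,\quad\Phi=\frac1L\log\sum_ze^{Lh_z},\quad\rho_z=e^{L(h_z-\Phi)},\quad\bar\xi=\sum_z\rho_z\xi_z.$$
With probability $1-o(1)$, simultaneously for all $s$ with $|s|\le1/\varepsilon$:

(a) $\max_z\|\xi_z\|\le1+\varepsilon$;

(b) $\max_zh_z\ge\theta-C\varepsilon$ and $\Phi\ge F(\theta)-C\varepsilon$;

(c) $\Phi-F(\theta)+\|\bar\xi-\psi(\theta)S\|^2\le\rho\cdot s+C\varepsilon$.

*Proof.* With probability $1-o(1)$, all $\|\xi_z\|\le2$. The Gaussian density gives $\mathbb E[e^{L\|\xi_z\|^2};\|\xi_z\|\le2]\le CL^{3/2}$. By Markov's inequality, with probability $1-o(1)$,
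$$\sum_ze^{L\|\xi_z\|^2}\le e^{L(1+\varepsilon)}.$$
This implies (a).

Let $H$ be the entropy of $\rho$. The Gibbs variational inequality and convexity give $\|\bar\xi\|^2+H/L\le1+\varepsilon$. Since $2\psi\le1$,
$$\Phi-\rho\cdot s=\langle\bar\xi,S\rangle+\frac HL\le\frac1{2\psi}\Big(\|\bar\xi\|^2+\frac HL+\psi^2\theta^2-\|\bar\xi-\psi S\|^2\Big).$$
Now (c) follows from (7).

For (b), take $v=1-\varepsilon$ or $v=(1-\varepsilon)\psi\theta$, so that $1-v^2\ge\varepsilon$. The number of labels with $\langle\xi_z,S\rangle\ge v\theta$ is binomial, with mean at least $cL^{-1/2}e^{L(1-v^2)}$. It exceeds half its mean with probability $1-o(1)$. At most $\varepsilon^{-4}=L$ labels have $|s_z|>\varepsilon$. Hence at least $e^{L(1-v^2-\varepsilon)}$ labels have $h_z\ge v\theta-\varepsilon$. The first choice of $v$ bounds the maximum. The second bounds $\Phi$, because $F=1-\psi^2\theta^2+\psi\theta^2$. ∎

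### A.5 Interference acts as weight decay

Write $\psi_k=\psi(\theta_k)$, and define
$$\lambda_k=\delta\eta_k\psi_k\,\mathbb Ea_k,\qquad\tilde S_0=0,\qquad\tilde S_{k+1}=(1-\lambda_k)\tilde S_k+b_k,\qquad X_k=S_k-\tilde S_k.$$
The wrong coordinates of $\tilde S_k$ are nonpositive. Its correct coordinate $m_k$ satisfies
$$m_{k+1}=(1-\lambda_k)m_k+\eta_k\omega_ka_k,\qquad0\le m_k\le C|\mathcal T|. \tag{16}$$

**Lemma 6.** Uniformly in $k$:

(a) $\|X_k\|=o(1)$ and $\|D_k+\lambda_kS_k\|=o(\delta)$;

(b) $\Phi_k-F(\theta_k)\to0$ and $h_{k,y}-m_k\to0$ in $\mathbb P$-probability, and $\mathbb E|\rho_k\cdot S_k|\to0$;

(c) if $k\delta$ is bounded away from zero, $\mathbb E\big[|\rho_k|^2\,\big|\,\mathcal T\big]-(1-2\psi_k)\to0$ in $L^1(\mathbb P)$.

*Proof.* Since $\mathcal H_0=\{0\}$, the case $k=0$ is trivial. Fix $k\ge1$ and a unit vector $Q\in\mathcal H_k$, and work under $\mathbb P$.

*Fresh noise since the last visit.* Let $j<k$ be the last visited block, and let $\mathrm{lag}=(k-j)\delta$. If there is none, set $j=0$ and $\mathrm{lag}=\infty$. Then
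$$\mathbb P(\mathrm{lag}\le v)\le\bar rv. \tag{17}$$
Condition on $(\mathcal T,y)$, and decompose $S_k=S'+S''$ in the Hilbert space, with $S'\in\mathcal H_j$ and $S''\perp\mathcal H_j$. The token's vector $s=(S_{k,z})_{z\ne y}$ is a linear combination of the wrong coordinates of $b_0,\dots,b_j$. It is thus a function of the restriction of $G$ to $\mathcal H_j$, and is independent of $G[S'']$. If $\mathrm{lag}=\infty$, then $s=0$.

Apply Lemma 5 in $\mathrm{span}(S',S'',Q)$, with $S=S_k$ and with $\xi_z$ defined by $\langle\xi_z,\cdot\rangle=G[\cdot]_z$. Let $\mathcal Z=\{z\ne y:|s_z|>\varepsilon\}$. Let $\mathcal G$ be the event that the conclusions of Lemma 5 hold and that
$$|s|\le1/\varepsilon,\qquad\mathrm{lag}\ge\sqrt\varepsilon,\qquad G[S'']_z\le\varepsilon\ \text{ for all }z\in\mathcal Z.$$
The first two conditions have probability $1-o(1)$, by Lemma 4 and (17). Given the first, $|\mathcal Z|\le L$, so by independence the third fails with probability at most $Le^{-cL\varepsilon^2}$. Hence $\mathbb P(\mathcal G)=1-o(1)$.

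*Previously affected labels do not compete.* Let $\chi=|X_k|$. Since the wrong coordinates of $\tilde S_k$ are nonpositive, $s_z\le\chi$ for all $z\ne y$. For finite lag, (15) gives
$$\theta_k-\|S'\|\ge\frac{\|S''\|^2}{2\theta_k}\ge2c_1\,\mathrm{lag}$$
for some $c_1>0$. On $\mathcal G$, Lemma 5(a,b) and $F(\theta)\ge\theta$ then give, for $z\in\mathcal Z$,
$$h_{k,z}\le(1+\varepsilon)\|S'\|+\varepsilon+\chi\le\Phi_k-2c_1\,\mathrm{lag}+\chi+C\varepsilon.$$
If $\chi\le c_1\,\mathrm{lag}$, it follows that $\rho_k(\mathcal Z)\le Le^{-L(c_1\sqrt\varepsilon-C\varepsilon)}\le\varepsilon^2$, and hence $|\rho_k\cdot s|\le2\varepsilon$. In every case $\rho_k\cdot s\le\chi$. By Lemma 5(b,c), on $\mathcal G$,
$$|\Phi_k-F(\theta_k)|+\|\bar\xi-\psi_kS_k\|^2\le C\varepsilon+\chi\,\mathbf 1\{\chi>c_1\,\mathrm{lag}\}. \tag{18}$$

*Closing the estimate.* We have $\mathbb E\chi^2\le\bar r\|X_k\|^2$. Splitting according to whether $\chi\le v$, and using (17),
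$$\mathbb E\big[\sqrt\chi\,;\ \chi>c_1\,\mathrm{lag}\big]\le\inf_{v>0}\big(Cv^{3/2}+v^{-3/2}\,\mathbb E\chi^2\big)\le C\|X_k\|.$$
Since $\mathbb E\max_z\|\xi_z\|^2\le C$, the complement of $\mathcal G$ contributes $o(1)$ to $\mathbb E\|\bar\xi-\psi_kS_k\|$. Thus (18) yields
$$\mathbb E\|\bar\xi-\psi_kS_k\|\le C\|X_k\|+o(1). \tag{19}$$
By (14) and (8),
$$\langle D_k,Q\rangle=\delta\eta_k\,\mathbb E\big[a_k\big(G[Q]_y-\langle\bar\xi,Q\rangle\big)\big]+O(\delta^2),$$
and $\mathbb E|G[Q]_y|\le L^{-1/2}$. All these estimates are uniform in $Q$. Taking the supremum over $Q$ gives
$$\|D_k+\lambda_kS_k\|\le C\delta\big(\|X_k\|+o(1)\big).$$
Since $X_{k+1}=(1-\lambda_k)X_k+D_k+\lambda_kS_k$, Grönwall's inequality proves (a).

By (a) and (17), $\mathbb P(\chi>c_1\,\mathrm{lag})\to0$. Then (18) gives the claim on $\Phi_k$. Also $\rho_k\cdot s\to0$ in probability, and in $L^1$ because it is bounded in $L^2$. Finally, $h_{k,y}-m_k=G[S_k]_y+X_{k,y}$ tends to zero in both $L^2(\nu)$ and $L^2(\mathbb P)$. This proves (b).

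For (c), integrate by parts in $G[S'']$, which is independent of $G[S']$ and $s$:
$$\mathbb E\big[\rho_k\cdot G[S'']\,\big|\,\mathcal T\big]=\tfrac12\|S''\|^2\,\mathbb E\big[1-|\rho_k|^2\,\big|\,\mathcal T\big].$$
By (19), $\rho_k\cdot G[S'']=\langle\bar\xi,S''\rangle$ differs from $\psi_k\|S''\|^2$ by $o(1)$ in $L^1$. By (15) and (17), $\|S''\|^2\ge c\min(\mathrm{lag},k\delta)$ is bounded away from zero in probability. Dividing proves (c) in probability, and hence in $L^1$ by boundedness. ∎

### A.6 Convergence to the cache equations

**Lemma 7.** The cache equations have a solution. With $k=\lfloor\tau/\delta\rfloor$, we have $\theta_k\to\theta_\tau$ and $m_k-q_\tau\to0$ in $L^2(\nu)$.

*Proof.* Expand $\|S_k+b_k+D_k\|^2$. Using (8), Lemma 6 and $\|b_k\|\le C\sqrt\delta$, we get
$$\theta_{k+1}^2-\theta_k^2=-2\lambda_k\theta_k^2+\delta\,\mathbb E\big[2\eta_ka_km_k+\eta_k^2a_k^2(1+|\rho_k|^2)\big]+o(\delta). \tag{20}$$
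The linear interpolations of $\sum_{j<k}\lambda_j$ and $\theta_k^2$ are therefore uniformly Lipschitz. Take a subsequence in $M$ along which they converge uniformly to some $(\Lambda,\theta^2)$. Since $m_k\ge0$ and $\mathbb Ea_k^2\ge c$, the limit satisfies (10). Define $q$ and $I$ from this limit by (3).

For fixed $\epsilon>0$, call a visit in block $k$ bad if
$$|h_{k,y}-\Phi_k-m_k+F(\theta_k)|>\epsilon.$$
By (8) and Lemma 6(b), the tokens with a bad visit have $\nu$-measure $\sum_k\delta\,o(1)=o(1)$.

By Section A.2, almost every $\mathcal T$ has no visit at a tie or at a discontinuity of $\eta$. Fix such a $\mathcal T$, whose visits eventually lie in distinct blocks, and argue by induction over them. If $m_k\to q_\sigma$ in probability at a visit $\sigma$, then $h_{k,y}-\Phi_k\to q_\sigma-F(\theta_\sigma)\ne0$, so $a_k\to I_\sigma$. Recursion (16) then gives convergence up to the next visit.

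Hence $m_{\lfloor\tau/\delta\rfloor}\to q_\tau$ in $\nu$-measure. By domination, this also holds in $L^2(\nu)$ and $L^2(\mathbb P)$. For almost every $\tau$, it follows that $a_{\lfloor\tau/\delta\rfloor}\to I_\tau$ in $L^2(\mathbb P)$. Since $I_\tau$ depends only on $\mathcal T$, Lemma 6(c) gives
$$\mathbb E\big[a_k^2(1+|\rho_k|^2)\big]\to2\big(1-\psi(\theta_\tau)\big)\,\mathbb EI_\tau.$$
By dominated convergence in (20) and in the definition of $\lambda_k$, the limit solves (4). By Lemma 2, it does not depend on the subsequence. ∎

### A.7 Learning curves – Proof of Theorem 1

Existence and uniqueness follow from Lemmas 2 and 7, since $\tau_*$ is arbitrary.

Let $k=\lfloor\tau/\delta\rfloor$. By Lemmas 6 and 7, $h_{k,y}-q_\tau\to0$ in $L^2(\nu)$. By Lemma 5, outside a set of $\nu$-measure $o(1)$,
$$\theta_k-C\varepsilon\le\max_{z\ne y}h_{k,z}\le(1+\varepsilon)\theta_k+|X_k|.$$
Everywhere, the absolute value of this maximum is at most $\max_z|G[S_k]_z|+|X_k|+|S_k|/\sqrt{M-1}$. The first term is bounded in $L^4(\nu)$, and the others vanish in $L^2(\nu)$. So the maximum converges to $\theta_\tau$ in $L^2(\nu)$.

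Let $q^\delta$ be the trace at time $\tau$ computed from the left endpoints of the visited blocks. It depends only on the type. It converges to $q_\tau$ in $L^2(\nu)$, by almost everywhere continuity and domination. State evolution now gives (5) with $\hat V_k$ in place of $UW/L$ and $q^\delta$ in place of $q$. Lemma 1, applied to $(q^\delta-q_\tau)^2$, and Lemma 3 remove these two substitutions.

For (6), apply (5) with $\tau_*=\tau+1$, truncating each summand at one so that the expectation also vanishes. Given the embeddings, the labels and the samples before time $\tau$, each token $x$ belongs to $\mathcal X$ with probability at least $cKp(x)$. Hence the truncated summand also vanishes on average under $p$.

So, outside a set of vanishing $p$-mass, a token is classified correctly if $q(x)>\theta_\tau+\epsilon$, and wrongly if $q(x)<\theta_\tau-\epsilon$. By Lemma 1, the law of $q(X)$ under $p$ converges to that of $q_\tau$ under $\mathbb P$. Letting $\epsilon\to0$ proves (6). The exceptional times are countable by Section A.2. ∎

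### A.8 Freezing – Proof of Theorem 2

By (3) and (9),
$$\frac d{d\tau}\int q_\tau^2\,d\nu=-2\dot\Lambda\int q_\tau^2\,d\nu+\mathbb E\big[I_\tau(2\eta q_\tau+\eta^2)\big].$$
Subtract this from (4), and use $1-2\psi=(1-2/\theta)_+$. Solving the resulting linear equation gives
$$\theta_\tau^2=\int q_\tau^2\,d\nu+\zeta_\tau. \tag{21}$$

The columns of $W$ lie in the span of the $u_z$, and $UU^\top\to I$. State evolution and Lemmas 3 and 7 thus give $\|W\|_F^2/(KL^2)\approx\theta_\tau^2$.

With probability tending to one, each label has at most $\tau_*d/L$ tokens in $\mathcal X$. The singular values of the Gaussian matrix formed by their embeddings are then $1+O(L^{-1/2})$. Since $UU^\top\to I$, the Gram matrix of $(u_{f_*(x)}e_x^\top)_{x\in\mathcal X}$ is within $O(L^{-1/2})$ of the identity in operator norm.

By (5), the inner products of $W/L$ with these matrices equal $q(x)$ up to a vanishing mean square. Consider $\|W_q\|_F^2$, the inner product $\mathrm{tr}(W_q^\top W)/L$, and the squared norm of the projection of $W/L$ onto the span of these matrices. Divided by $K$, each of the three is $\approx\int q_\tau^2\,d\nu$, by Lemma 1. The two distance formulas follow from (21). The last assertion holds because $\theta$ is continuous and $\mathbb EI_\sigma>0$. ∎

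### A.9 Scaling law – Proof of Proposition 1

Write $R_\tau=\mathbb EI_\tau$ and $N_\tau=\int_0^\tau R$. For $\tau>0$ we have $\theta_\tau>0$ and $\dot n_\tau\le\mathcal E_\tau\le R_\tau$.

(a) By (21) and Markov's inequality, $\nu(q_\tau\ge\theta_\tau)\le1$.

(b) We follow Novikoff's (1962) argument. Let $A_\tau=\int_{\{r\in\mathcal R\}}q_\tau\,d\nu$. By (21) and Cauchy–Schwarz, $A\le\sqrt\ell\,\theta$. By (9), (4) and (7),
$$\dot A\ge\eta\big(R-\mu(\mathcal R^c)\big)-\eta\psi RA\ge\eta(1-\sqrt\ell)R-\eta\mu(\mathcal R^c),$$
$$\frac{d\theta^2}{d\tau}\le2\eta R\,(F-\psi\theta^2+\eta)\le2\eta(1+\eta)R.$$
Integrating both inequalities gives
$$(1-\sqrt\ell)N_\tau\le\sqrt{2\ell(1+1/\eta)N_\tau}+\mu(\mathcal R^c)\,\tau.$$
The square root is at most $\frac12(1-\sqrt\ell)N_\tau+\ell(1+1/\eta)/(1-\sqrt\ell)$, which proves (b).

(c) The token of rank $\ell K$ has limiting rate $\frac{\alpha-1}\kappa(1+\ell/\kappa)^{-\alpha}$. The tokens beyond it have mass $(1+\ell/\kappa)^{1-\alpha}$. For the upper bound, apply (b) to the $\ell K$ most frequent tokens, with $\ell=\frac14\min\{1,\kappa(\tau/\kappa)^{1/\alpha}\}$.

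For the lower bound, (a) and $\mathbb P=r\nu$ give $\mathcal E_\sigma\ge(1+1/\kappa)^{1-\alpha}$. The tokens with $r\tau\le\alpha-1$ have mass $(\tau/\kappa)^{-1+1/\alpha}$. Each is unseen at time $\sigma\le\tau$ with probability at least $e^{1-\alpha}$, which gives the second term. ∎

### A.10 New facts – Proof of Proposition 2

Under $\mathbb P$ there are no visits, so $q=0$ and $I=1$. The cache equations become $\dot\Lambda=\eta\psi(\theta)$ and
$$\frac{d\theta^2}{d\tau}=\begin{cases}\eta(\eta-\theta^2),&\theta\le2,\\ \frac{2\eta}\theta(\eta\theta-\eta-\theta^2),&\theta\ge2.\end{cases}$$
Thus $\theta$ increases to the first zero of the right-hand side. This zero is $\theta_\infty=\sqrt\eta$ if $\eta\le4$, and $\theta_\infty=\frac12(\eta+\sqrt{\eta^2-4\eta})>2$ otherwise.

A fact of age $v$ has trace $\eta e^{-(\Lambda_\tau-\Lambda_{\tau-v})}$, which decreases with $v$. The age at which it meets the threshold converges to
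$$\frac{\big(\log(\eta/\theta_\infty)\big)_+}{\eta\,\psi(\theta_\infty)},$$
which is the stated formula. For $\eta\ge4$ it is at most $(\log2)/2<1/e$, so the maximum is at $\eta=e$. ∎

### A.11 Schedules – Proof of Proposition 3

Write $n=n_\tau$ and $\eta=8/(1+4n)$. We check that
$$e^\Lambda=1+4n,\qquad\theta^2=n\eta^2=\frac{64n}{(1+4n)^2}$$
solves (4) on the stated range. We have $\theta\le2$, so $\psi=1/2$. Since $\eta e^\Lambda=8$, a token written exactly once has trace $\eta(\tau)$ at every later time $\tau$. It is not written again as long as $\eta\ge1+\theta^2/4$. This condition is $16n^2-8n-7\le0$, that is, $n\le\frac14+\frac1{\sqrt2}$.

On this range, $\mathbb EI=\dot n$ and $\mathbb E[Iq]=0$. The cache equations reduce to
$$\frac{d\Lambda}{dn}=\frac\eta2,\qquad\frac{d\theta^2}{dn}=\eta^2-\eta\theta^2,$$
and both hold because $d\eta/dn=-\eta^2/2$. By uniqueness this is the solution. Every seen token has $q=\eta>\eta\sqrt n=\theta$, so $\mathcal E_\tau=\dot n_\tau$.

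Now let $\eta$ be constant and set $Z=e^\Lambda\theta/\eta$, which is increasing by (11). If $Z_\tau>1$, the tokens seen exactly once, at a time close enough to zero, are lost. They have positive $\nu$-measure. It therefore suffices to show that $Z_\tau>1$ in both cases.

Suppose that $\eta\ge1$ and $Z_\tau\le1$. Then $\theta\le\eta$ on $[0,\tau]$, so $\dot\Lambda\ge R/2$. By (4), $dZ^2/d\tau\ge e^{2\Lambda}R\ge e^NR$. Hence $1\ge e^{N_\tau}-1\ge e^{n_\tau}-1$, which means $n_\tau\le\log2$.

If $\eta<1$, the first two visits of a token both trigger a write, since $F\ge1$. By (21),
$$Z_\tau^2\ge\int\big(e^{\Lambda_\tau}q_\tau/\eta\big)^2\,d\nu\ge n_\tau+3n^{(2)}_\tau.\qquad∎$$
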